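# Learning Term Rewriting Systems with Hints Is as Hard as PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A request for hint query asks for an intermediate term of a derivation. Arimura, Sakamoto and Arikawa showed that such queries, together with entailment equivalence queries, suffice to learn terminating term rewriting systems, at a cost that grows with the length of derivations. We determine when this dependence can be removed for the terminating systems that never enlarge a term. This class is learnable with polynomially many queries of polynomial size, and it is learnable in polynomial time *if and only if* $\mathrm P=\mathrm{PSPACE}$. We also show that a polynomial time algorithm for length-preserving string rewriting systems alone would collapse PSPACE to the polynomial hierarchy, and that a randomized one for the whole class would rule out one-way functions.

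## 1 Introduction

This paper concerns the time needed to learn a *term rewriting system* from entailment. A small system can have very long derivations even if its terms never grow. For example,

$$
\left\{\begin{array}{ll}
0(L(z))\Rightarrow 1(R(z)), & 1(L(z))\Rightarrow L(0(z)),\\
R(0(z))\Rightarrow 0(R(z)), & R(\#(z))\Rightarrow L(\#(z))
\end{array}\right\}
$$

is a terminating binary counter, which takes more than $2^n$ steps to rewrite $0^nL\#(z)$ to $L0^n\#(z)$. In learning from entailment [2, 6], an example $s\Rightarrow t$ shows only the two ends of a derivation. Angluin's *request for hint query* [2] lets the learner ask for a term in between.

Arimura, Sakamoto and Arikawa [5] learn every terminating system of $m$ rules with $O(mn)$ equivalence queries and $O(mn\max(n,l))$ request for hint queries. Here $n$ bounds the size of counterexamples and $l$ the length of their derivations. They obtain polynomial time only when $l$ is polynomially bounded, and Krishna Rao [12] pointed out that $l$ can be exponential already for linear rules with one variable. This leaves the question whether hints make rewriting systems efficiently learnable by a better algorithm, one that skips the parts of a derivation it already understands. We know of no earlier lower bound for learning rewriting systems with hints.

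We answer the question for the class $TRS_{NI}$ of terminating systems that never increase the size of a term. In this class every hint is short, so the size of intermediate terms is no obstacle.

> **Main result.** $TRS_{NI}$ is exactly learnable in polynomial time from entailment equivalence and request for hint queries if and only if $\mathrm P=\mathrm{PSPACE}$.

The lower bound is not a consequence of the PSPACE-hardness of reachability. A learner need not evaluate its hypotheses, and the teacher decides reachability in the target for free. The assumption $\mathrm P\ne\mathrm{PSPACE}$ is also much weaker than the cryptographic assumptions commonly used against membership queries [4], and by the converse it is the weakest possible.

In Section 3, we give a learning algorithm that asks polynomially many queries and works in polynomial space. It is a variant of the halving algorithm [13], in the spirit of [7].

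The lower bound uses a supposed polynomial time learner twice. In Section 4, we let it talk to a teacher who invents a linear order as the conversation proceeds. The conversation then certifies that a certain string is incompressible, and a constant fraction of all strings have such a certificate. In Section 5, we use the same learner to forge signatures, and hence to invert every polynomial time function. In Section 6, the inverter finds the certificates, and this suffices to decide PSPACE.

Three ideas in this argument have precedents. Extracting a hard function from a deterministic learner appears in Klivans, Kothari and Oliveira [11]. Ren, Wang and Zhong [16] turn a deterministic algorithm for range avoidance into a nondeterministic test of randomness, and Section 4.3 is an interactive analogue of their argument. Signatures were used against membership queries by Angluin and Kharitonov [4]. The additional difficulty here is that the learner may ask about every internal configuration of a computation, and may demand a hint for every positive answer.

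## 2 Preliminaries

### 2.1 Terms and rewriting systems

We fix a finite signature containing the unary symbols $0,1,[\,,\,],\vdash,\dashv,g$, a binary symbol $h$, and constants $c_0,c_1$. The size $|t|$ of a term is its number of symbols. The size of an ordered equation $s\Rightarrow t$ is $|s|+|t|$. The size $\|H\|$ of a rewriting system is the total size of its rules. A *word* is a sequence of unary symbols, and it *occurs* in a term if it labels a chain of consecutive nodes.

We write $\to$ for one rewriting step and $\mathbf M(H)$ for the relation $\to^*$ defined by $H$. The members of $\mathbf M(H)$ are *entailed* by $H$. An equation $s\Rightarrow t$ *subsumes* its instances $s\theta\Rightarrow t\theta$, and it *embeds in* $u[s]\Rightarrow u[t]$ for every context $u[\cdot]$. The relation $\mathbf M(H)$ is closed under subsumption, embedding and composition. We write $lg(C,D)$ for the least general generalization of two equations [15].

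**Definition 1** A system is *non-increasing* if, in each of its rules $l\Rightarrow r$, we have $|l|\ge|r|$ and no variable occurs more often in $r$ than in $l$. The class of terminating non-increasing systems is $TRS_{NI}$. Its subclass $SRS_{LP}$ consists of the systems whose rules have the form $\alpha(z)\Rightarrow\beta(z)$ for words $\alpha,\beta$ of equal length.

Thus $SRS_{LP}$ is the class of terminating length-preserving string rewriting systems. We omit the variable $z$ from such rules.

### 2.2 The learning model

We use the model of [3, 5], with the semantics $\mathbf M$. Let $H_*$ be the target.

**Definition 2** An *equivalence query* $EQ(H)$ proposes a non-increasing system $H$. The answer is "yes" if $\mathbf M(H)=\mathbf M(H_*)$. Otherwise it is a *counterexample* from the symmetric difference.

Our algorithm proposes only terminating systems, while our lower bounds also allow nonterminating ones.

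**Definition 3** A *request for hint query* $RQ(s\Rightarrow t)$ is answered "no" if $H_*$ does not entail $s\Rightarrow t$, and "subsumed" if a rule of $H_*$ subsumes it. Otherwise the answer is a *hint*, that is, a term $u\notin\{s,t\}$ with $s\to^*u\to^*t$. If there is no such term, the answer is "entailed".

An RQ includes an entailment membership query. The teacher may choose any legal answer.

**Definition 4** A deterministic algorithm *learns a class in polynomial time* if there is a monotone polynomial $q$ such that, for every target in the class and every teacher, it outputs an equivalent system, and at every moment it has made at most $q(\|H_*\|,n)$ steps. Here $n$ is the size of the largest counterexample received so far.

Writing a query takes at least as many steps as its size. We may assume that a successful run ends with the answer "yes". A *randomized* algorithm must obey the same time bound and succeed with probability at least $2/3$.

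### 2.3 Results from complexity theory

We use three known results. Let $\mathrm E=\mathrm{DTIME}(2^{O(\ell)})$.

**Lemma 1.** (Impagliazzo and Wigderson [8]) *Suppose that, for some $\varepsilon>0$, a language in $\mathrm E$ needs circuits of size $2^{\varepsilon\ell}$ at every large input length $\ell$. Then $\mathrm{BPP}=\mathrm P$. Moreover, for every constant $\delta>0$, a deterministic polynomial time algorithm finds an accepted input of any given circuit that accepts at least a fraction $\delta$ of its inputs.*

Fix a universal machine. The *space-bounded Kolmogorov complexity* $KS(y)$ of a bit string $y$ is the least value of $|d|+S$ such that the program $d$, given any $i\le |y|+1$, outputs the $i$-th bit of $y$ (or an end marker) using at most $S$ cells.

**Lemma 2.** (Impagliazzo and Wigderson [9], Trevisan and Vadhan [18], Allender et al. [1]) *Let $\gamma,\delta>0$. Suppose that, for every large $\ell$, a set $L$ contains at least a fraction $\delta$ of the strings of length $\ell$, and contains no string $y$ of length $\ell$ with $KS(y)\le\ell^\gamma$. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^L$.*

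Indeed, the generator of [9], built from the PSPACE-complete function of [18], has outputs of complexity at most $\ell^\gamma$. So $L$ distinguishes them from random strings, and the reconstruction procedure of [9] decides the complete problem with oracle $L$.

A *signature scheme* consists of probabilistic polynomial time algorithms for generating keys and signing, and a deterministic polynomial time verifier that accepts every honestly produced signature. With security parameter $\lambda$, messages have $\lambda$ bits and signatures have a fixed polynomial length. A *forger* receives the public key and may request signatures. It succeeds if it outputs an accepted signature on a message that it has not requested.

**Lemma 3.** (Yao [19], Naor and Yung [14], Rompel [17]; see also [10]) *Suppose that every signature scheme has a probabilistic polynomial time forger that succeeds with probability at least $1/2$ for all large $\lambda$. Let $(f_\lambda)$ be functions on bit strings of polynomial length, uniformly computable in time polynomial in $\lambda$. Then a probabilistic polynomial time algorithm, given $1^\lambda$ and $f_\lambda(y)$ for a uniform $y$, finds a preimage with probability at least $3/4$ for all large $\lambda$.*

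This is the contrapositive of the theorem that weak one-way functions yield secure signatures, in its "infinitely often" form. The reductions work one input length at a time, so they give this form as well.

## 3 Learning algorithm with polynomially many queries

In this section, we show that $TRS_{NI}$ is learnable in polynomial time if $\mathrm P=\mathrm{PSPACE}$.

### 3.1 Basic strategy

For a bound $K$, let $U_K$ be the set of equations whose sides both have size at most $K$. A *candidate* is a non-increasing system of size at most $K$ that has no cycle $s\to^+s$ with $|s|\le K$. We identify equations, and systems, up to renaming of variables. There are $2^{O(K\log K)}$ candidates, and $H_*$ is one of them once $K\ge\|H_*\|$.

Let $V$ be a nonempty set of candidates. An equation in $U_K$ is *balanced* if the fraction of $V$ that entails it lies in $[1/3,2/3]$. Suppose that no equation is balanced, and let $W$ be the set of equations in $U_K$ entailed by more than two thirds of $V$.

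**Definition 5** An equation $s\Rightarrow t$ in $W$ is *tight* if $s\ne t$ and there is no $u\notin\{s,t\}$ with both $s\Rightarrow u$ and $u\Rightarrow t$ in $W$. It is *prime* if, in addition, no other member of $W$ subsumes it or embeds in it.

**Lemma 4.** *The set of primes entails every member of $W$.*

*Proof.* Within $U_K$, the set $W$ is closed under subsumption and embedding. Any two members of $W$ are both entailed by more than a third of $V$. Since nothing is balanced, $W$ is transitive. Since candidates have no cycles in $U_K$, it is antisymmetric. Its intervals are finite, so each nontrivial member is a composition of tight ones.

Suppose that $C\in W$ subsumes or embeds in a tight equation $D$. A term strictly between the sides of $C$ would give a term between the sides of $D$. That term would differ from both sides, since otherwise some candidate would have a cycle. Hence $C$ is tight. Passing repeatedly to a proper generalization or a properly embedded equation must stop, and it stops at a prime that entails $D$. □

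### 3.2 The learning algorithm

The algorithm is shown in Fig. 1. The list $F$ records, for some members of $U_K$, whether $H_*$ entails them. A *surprise* is a member of $U_K$ that belongs to exactly one of $W$ and $\mathbf M(H_*)$.

```
Algorithm MajLearn;
  K := 1;  F := empty;
  repeat                                          /* one round */
    V := the candidates that agree with F;
    if V is empty then { K := 2K;  F := empty;  next round };
    if some C is balanced then { ask RQ(C);  record C;  next round };
    H := empty;
    foreach prime D do
      if RQ(D) is not "subsumed" then { record a surprise;  next round };
      foreach C in H do
        if RQ(lg(C,D)) is not "no" then { record lg(C,D);  next round };
      add D to H;
    if EQ(H) is "yes" then return H;
    if the counterexample is in U_K then record it
    else { K := 2K;  F := empty };
```

**Fig. 1.** A learning algorithm for $TRS_{NI}$.

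### 3.3 Correctness and time complexity

**Lemma 5.** *Let $H_*$ have $m$ rules. A round asks $O((m+1)^2)$ queries. Unless it halts or doubles $K$, it removes at least a third of $V$.*

*Proof.* This is clear when a balanced equation is asked. Recording a surprise removes more than two thirds of $V$, so it is enough to find a surprise in the remaining cases.

Let $D=(s\Rightarrow t)$ be prime. If $RQ(D)$ is "no", then $D$ is a surprise. If it is a hint $u$, then $|u|\le K$, and by tightness one of $s\Rightarrow u$ and $u\Rightarrow t$ is a surprise. If it is "entailed", then $D$ is a single step below the root. So $s$ and $t$ differ in exactly one argument, and this pair of arguments is a surprise.

For distinct primes $C$ and $D$, the equation $lg(C,D)$ lies in $U_K$ and properly generalizes at least one of them. It is therefore not in $W$, and it is a surprise if $H_*$ entails it. This happens whenever one rule of $H_*$ subsumes both $C$ and $D$. Hence a round examines at most $m+1$ primes.

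Finally, the proposed system $H$ consists of instances of rules of $H_*$. So $H\in TRS_{NI}$, and a counterexample lies in $\mathbf M(H_*)\setminus\mathbf M(H)$. By Lemma 4 it is not in $W$. If it is in $U_K$, it is a surprise. □

**Theorem 1.** *MajLearn exactly identifies every $H_*\in TRS_{NI}$. The number and size of its queries, and its working space, are polynomial in $\|H_*\|$ and $n$. If $\mathrm P=\mathrm{PSPACE}$, it can be implemented in polynomial time.*

*Proof.* The bound $K$ is doubled only when $K<\max(\|H_*\|,n)$. By Lemma 5, there are $O(K\log 2K)$ rounds for each value of $K$. Reachability and cycles among terms of size at most $K$ are decidable in polynomial space. So, given $1^K$ and $F$, polynomial space suffices to count candidates, to find a balanced equation, to decide membership in $W$, and to find the next prime. These functions have outputs of polynomial length. If $\mathrm P=\mathrm{PSPACE}$, they are computable in polynomial time. □

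## 4 Lower bound for string rewriting systems

Throughout this section, $\mathcal A$ is a deterministic algorithm that learns $SRS_{LP}$ with time bound $q$. The parameter $\lambda$ is a sufficiently large integer.

### 4.1 Hiding an order in a rewriting system

A strict partial order $\prec$ on $\{0,1\}^\lambda$ is *easy* if it is decided by a program of length at most $\lambda^2$ using at most $\lambda^2$ cells. For a polynomial $p=p(\lambda)$ fixed in the next lemma, define the words

$$O=[\,0^{2\lambda}\,],\qquad \ulcorner x\urcorner=\ \vdash O\,x\,0^{p-\lambda}\dashv\qquad(x\in\{0,1\}^\lambda).$$

A *password* is a string $w\in\{0,1\}^\lambda\setminus\{0^\lambda\}$. A term is *$w$-free* if the word $[\,w$ does not occur in it.

**Lemma 6.** *There are polynomials $p$ and $N$, independent of $\mathcal A$, with the following property. For every easy order $\prec$ and password $w$, there is $G\in SRS_{LP}$ with $\|G\|\le N(\lambda)$ such that, for all $w$-free terms $s,t$:*

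(i) *$G$ entails $s\Rightarrow t$ iff $t$ arises from $s$ by replacing zero or more occurrences of words $\ulcorner x\urcorner$ by words $\ulcorner x'\urcorner$ with $x\prec x'$;*

(ii) *no rule of $G$ subsumes $s\Rightarrow t$.*

*Proof.* Take a nondeterministic one-tape machine over $\{0,1\}$ that, started on $x0\cdots0$, guesses $x'$ and tests $x\prec x'$. If the test succeeds, it writes $x'0\cdots0$, returns its head to the first cell, and idles in a final state. Its numbers of states and cells are bounded by fixed polynomials in $\lambda$.

A *configuration* is a string of $p$ bits made of the tape, a control field and a clock. The control field is zero, or is a nonzero code for a state and a head position. The clock is long enough to count all instantaneous descriptions of the machine. A *pattern* tests some fixed positions of a configuration, overwrites them by fixed bits, and leaves the others unchanged. We use polynomially many patterns, of three kinds.

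- The *initial* pattern requires all but the first $\lambda$ bits to be zero. It sets the control to the initial state and head position.
- There is a *middle* pattern for every transition, head position and clock suffix $01^j$. It performs the transition and adds one to the clock.
- The *final* pattern requires the final control, a clock of ones, and a tape that is zero after the first $\lambda$ bits. It resets the control and the clock to zero.

Since $\prec$ is transitive, a nonempty sequence of patterns leads from $x0^{p-\lambda}$ to $x'0^{p-\lambda}$ iff $x\prec x'$. Only the final pattern lowers the clock or clears the control. Any cycle would therefore pass through some $x0^{p-\lambda}$ and give $x\prec x$. So the patterns have no cycle on $\{0,1\}^p$.

Number the patterns by $i$. Represent the symbols $I$, $\langle i\rangle$ and $\langle i,j\rangle$, for $0\le j\le p$, by distinct words $[\,w\nu\,]$ with $\nu\in\{0,1\}^\lambda$. These words and $O$ are the *tokens*. Let $in_i=O$ if pattern $i$ is initial and $in_i=I$ otherwise. Let $out_i=O$ if it is final and $out_i=I$ otherwise. With $a,b$ ranging over bits, the rules of $G$ are

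$$
\begin{array}{rcll}
\vdash in_i&\Rightarrow&\vdash\langle i,0\rangle,\\
\langle i,j-1\rangle\,a&\Rightarrow&b\,\langle i,j\rangle&\text{if pattern $i$ allows $a$ at position $j$ and turns it into $b$,}\\
\langle i,p\rangle\dashv&\Rightarrow&\langle i\rangle\dashv,\\
a\,\langle i\rangle&\Rightarrow&\langle i\rangle\,a,\\
\vdash\langle i\rangle&\Rightarrow&\vdash out_i.
\end{array}
$$

They preserve length and have polynomial total size. Each contains $[\,w$, which proves (ii).

Consider a derivation from an arbitrary term. Tokens cannot overlap. A step changes one token and may move it across an adjacent bit. It creates no new token, because the run of bits to the left of a token is followed by an opening bracket, and the run to its right is preceded by a closing bracket. We can thus follow each token through the derivation.

Call the passage of a token from $in_i$ to $out_i$ a *sweep*. If a token completes a sweep, then the nearest non-bit symbols on its two sides are $\vdash$ and $\dashv$, and exactly $p$ bits outside the token lie between them. No other token can touch these bits, and the sweep applies pattern $i$ to them.

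In an infinite derivation, some token would be rewritten infinitely often. It can move left only finitely many times in a row, so it would complete infinitely many sweeps. This is impossible because the patterns have no cycle. Hence $G$ terminates.

If $s$ and $t$ are $w$-free, all their tokens equal $O$. In a derivation from $s$ to $t$, a token that is rewritten at all therefore performs a sequence of complete sweeps, starting with the initial pattern and ending with the final one. This changes some $\ulcorner x\urcorner$ into $\ulcorner x'\urcorner$ with $x\prec x'$. Conversely, every such change is realized by sweeps. This proves (i). □

### 4.2 A teacher without a target

Let $n_0=|\ulcorner x\urcorner(c_0)|$ and $\tau=q(N(\lambda),2n_0)+1$. Let $k$ be the least power of two above $\tau$, and put

$$R=8k^2,\qquad B=kR.$$

All these numbers are polynomial in $\lambda$. A *name* is a pair $(i,j)$ with $1\le i\le k$ and $1\le j\le B$, written in binary and padded to $\lambda$ bits. A query *mentions* a name $x$ if $\ulcorner x\urcorner$ occurs in it.

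For $\mathbf j=(j_1,\dots,j_k)\in\{1,\dots,B\}^k$, we define the *run on $\mathbf j$*. The teacher *issues* the names $x_i=(i,j_i)$ in the order $i=1,2,\dots$, and keeps the issued names in a list, initially $(x_1)$. An equation $s\Rightarrow t$ is *admissible* if $t$ arises from $s$ by replacing zero or more occurrences of words $\ulcorner x\urcorner$ by words $\ulcorner x'\urcorner$, where $x$ precedes $x'$ in the current list. The teacher answers $\mathcal A$ as follows.

- **$RQ(s\Rightarrow t)$.** If the equation is not admissible, answer "no". If $s=t$, answer "entailed". Otherwise take the first occurrence at which some $\ulcorner x\urcorner$ is replaced. Issue the next name $y$ and insert it immediately after $x$ in the list. The hint is $s$ with this occurrence replaced by $\ulcorner y\urcorner$.
- **$EQ(H)$.** If $H$ has an inadmissible rule $l\Rightarrow r$ with $|l|\le n_0$, return the first one. Otherwise issue the next name $y$, append it to the list, and return $\ulcorner x_1\urcorner(c_0)\Rightarrow\ulcorner y\urcorner(c_0)$.

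The run stops after $\tau$ steps of $\mathcal A$, or earlier if $\mathcal A$ halts or asks a malformed query. The remaining names among $x_1,\dots,x_k$ are then issued and appended. Let $b_i(\mathbf j)\in\{0,\dots,k-1\}$ be the position of $x_i$ in the final list. The whole run is computable in time polynomial in $\lambda$.

A *table* is a function $T$ from names to $\{0,\dots,R-1\}$. We also regard it as a string of $kB\log_2R$ bits. Fix an integer $d$ such that this length is at most $\lambda^d$. A table is *simple* if it is a prefix of a string $y$ with $KS(y)\le\lambda$.

**Definition 6** The sequence $\mathbf j$ *fits* the table $T$ if the following hold for the run on $\mathbf j$.

(a) No $x_i$ is mentioned in a query asked before $x_i$ is issued.

(b) $T(x_i)=b_i(\mathbf j)$ for all $i$.

(c) $T(x)\ge k$ for every mentioned name $x\notin\{x_1,\dots,x_k\}$.

Fitting can be checked in polynomial time.

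**Lemma 7.** *If some $\mathbf j$ fits $T$, then $T$ is not simple.*

*Proof.* Suppose that $T$ is simple. Put $x\prec x'$ iff both are names and $T(x)<T(x')<k$. This order is easy. The queries of the run have total size at most $\tau<2^\lambda-1$, so there is a password $w$ for which all their terms are $w$-free. Take $G$ from Lemma 6. We claim that every answer in the run is legal for the target $G$.

By (a)–(c), a name mentioned in a query has $T$-value below $k$ iff it has already been issued. On issued names, $\prec$ is the order of the list. By Lemma 6, an equation in a query is therefore admissible iff $G$ entails it, and it is never subsumed. A name inserted between $x$ and $x'$ stays between them, so the hints are legal. The answers "no" and "entailed" and the returned inadmissible rules are legal too.

It remains to check the counterexample $\ulcorner x_1\urcorner(c_0)\Rightarrow\ulcorner y\urcorner(c_0)$. It is entailed by $G$. Since $H$ is non-increasing, a derivation by $H$ from $\ulcorner x_1\urcorner(c_0)$ uses only rules with $|l|\le n_0$. These rules were admissible before $y$ was issued. So the derivation reaches only terms $\ulcorner x\urcorner(c_0)$ with $x$ issued before $y$, and $H$ does not entail the counterexample.

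Thus the run is a legal interaction with a target of size at most $N(\lambda)$, with counterexamples of size at most $2n_0$, and without the answer "yes". It cannot stop early, so $\mathcal A$ makes $\tau>q(N(\lambda),2n_0)$ steps. This is a contradiction. □

**Lemma 8.** *The hypothesis of Lemma 1 holds.*

*Proof.* Carry out the run, choosing each $j_i$ at the moment of issue as the least value for which $(i,j_i)$ has not been mentioned. This is possible since $B>\tau$. Define $T$ by (b), and put $T(x)=R-1$ for all other names. Then $\mathbf j$ fits $T$. We have computed, in time polynomial in $\lambda$, a table that is not simple.

For input length $\ell$, take $\lambda=\lfloor2^{\ell/d}\rfloor$ and pad this table with zeros to a truth table of length $2^\ell$. This defines a language in $\mathrm E$. A circuit of size at most $\sqrt\lambda$ would give the truth table $KS$-complexity $O(\sqrt\lambda\log\lambda)\le\lambda$, and $T$ would be simple. So for large $\ell$ the circuit size exceeds $\sqrt\lambda\ge2^{\ell/(3d)}$. □

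### 4.3 Many tables have a fitting sequence

Choose $\mathbf j$ and a table $T_0$ uniformly and independently. The *planted table* $T_1$ is obtained from $T_0$ by overwriting the entry at $x_i$ with $b_i(\mathbf j)$ for each $i$. Although the learner influences these values, it cannot concentrate $T_1$ on a small set.

**Lemma 9.**

(i) *$\mathbf j$ fits $T_1$ with probability at least $3/4$.*

(ii) *For every function $\varphi$ from tables to $[0,1]$, we have $\mathbb E\,\varphi(T_0)\ge(\mathbb E\,\varphi(T_1))^2/e$.*

*Proof.* (i) The queries asked before $x_i$ is issued depend only on $j_1,\dots,j_{i-1}$, and mention at most $\tau$ names. So (a) fails with probability at most $k\tau/B\le1/8$. Condition (b) always holds. Given $\mathbf j$, the entries that were not overwritten are uniform. So (c) fails with probability at most $\tau k/R\le1/8$.

(ii) Let $\chi_{\mathbf j}(T)$ be the indicator of condition (b). The density of $T_1$ with respect to the uniform distribution is

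$$Z(T)=\frac{R^k}{B^k}\sum_{\mathbf j}\chi_{\mathbf j}(T).$$

Suppose that $\mathbf j$ and $\mathbf j'$ agree in $a(\mathbf j,\mathbf j')$ coordinates. Their two conditions (b) concern $2k-a(\mathbf j,\mathbf j')$ distinct entries. They either prescribe these entries or contradict each other. Hence

$$\mathbb E\,Z(T_0)^2\le\frac1{B^{2k}}\sum_{\mathbf j,\mathbf j'}R^{a(\mathbf j,\mathbf j')}=\Bigl(1+\frac{R-1}{B}\Bigr)^k\le e.$$

By the Cauchy–Schwarz inequality and $\varphi^2\le\varphi$,

$$(\mathbb E\,\varphi(T_1))^2=\bigl(\mathbb E\,[Z(T_0)\varphi(T_0)]\bigr)^2\le e\cdot\mathbb E\,\varphi(T_0).\qquad\square$$

**Lemma 10.** *Let $\delta>0$, and let $Q$ be a set of pairs $(1^\lambda,T)$. Suppose that, for every large $\lambda$, it contains at least a fraction $\delta$ of the tables, and only tables that have a fitting sequence. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^Q$.*

*Proof.* For a string $y$ of length $\ell$, let $\lambda=\lfloor\ell^{1/d}\rfloor$, and let $T$ be the table for $\lambda$ that is a prefix of $y$. Put $y\in L$ iff $(1^\lambda,T)\in Q$. For large $\ell$, the set $L$ has density at least $\delta$, and by Lemma 7 its members satisfy $KS(y)>\lambda\ge\ell^{1/(2d)}$. Apply Lemma 2. □

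**Theorem 2.** *If $SRS_{LP}$ is learnable in polynomial time from equivalence and request for hint queries, then $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}=\Sigma_3^p$.*

*Proof.* The set of all $(1^\lambda,T)$ such that $T$ has a fitting sequence is in NP. Applying Lemma 9 to its indicator shows that it contains at least a fraction $9/(16e)$ of the tables. Now use Lemma 10 and the inclusions $\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p\subseteq\mathrm{PSPACE}$. □

## 5 Forging signatures with a learning algorithm

In this section, we construct targets in which all rules but one are public. The remaining rule contains a signature on the message $0$. The teacher leads the learner backwards through signatures on ever smaller messages, and the learner must jump ahead to finish in time.

### 5.1 The target system

Fix a signature scheme and a key pair with security parameter $\lambda$. A *certificate* is a bit string $x=a\sigma\gamma$, where $a$ is a message, $\sigma$ is an accepted signature on $a$, and $\gamma$ lists the gate values of the verification circuit on $(a,\sigma)$. Certificates have a fixed polynomial length, denoted in this section by $p$. We compare bit strings as binary numbers, so a smaller message gives a smaller certificate. Fix a certificate $x_0$ with message $0$.

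From the public key we can construct a branching program of polynomial size that accepts $(x,y)\in\{0,1\}^{2p}$ iff both are certificates and $x<y$. It checks each gate and then compares the two numbers. Formally, it is an acyclic graph with a source $0$ and an accepting sink $acc$, whose edges carry conditions of the form "bit $i$ equals $b$". We let it begin by reading all $2p$ bits. Its nodes are coded by $\lambda$ bits, with the source coded by zeros. Let $init$ be an unused code.

A *block* is a term

$$\langle C,X,Y\rangle=g(h(t_1,h(t_2,\dots h(t_{\lambda+2p},c_0)\dots))).$$

Its *cells* $t_i$ are arbitrary terms. They are grouped into a *control* $C$ of length $\lambda$, a *store* $X$ of length $p$, and a *counter* $Y$ of length $p$. In a block, bits are represented by $c_0$ and $c_1$, and $0$ also denotes a field of zeros. Put $start=\langle init,0,0\rangle$.

The target $H_*$ has the following rules, where $X,Y,Y'$ consist of distinct variables except as stated.

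- **Count:** $\langle0,X,Y'01^j\rangle\Rightarrow\langle0,X,Y'10^j\rangle$, for $0\le j<p$.
- **Test:** $\langle c,X,Y\rangle\Rightarrow\langle c',X,Y\rangle$, for each edge from $c$ to $c'$. If the edge has the condition "bit $i$ equals $b$", the $i$-th cell of $XY$ is the bit $b$ on both sides.
- **Move:** $\langle acc,X,Y\rangle\Rightarrow\langle0,Y,0\rangle$.
- **Start:** $start\Rightarrow\langle0,x_0,0\rangle$.

These rules are linear and non-increasing. Their total size is at most a polynomial $N'(\lambda)$ that depends only on the scheme. All except Start are computable from the public key, and we call them *public*. It is essential below that Move erases the old store in one step, so that no intermediate term gives partial information about it.

### 5.2 Derivations of the target

A block is *flat* if its cells are bits and distinct variables. For flat blocks, write $u\leadsto v$ if $v$ is reached from $u$ by zero or more Count and Test steps. This is decidable in polynomial time. Indeed, all Count steps come first and require control $0$. They affect only the longest suffix of the counter that consists of bits, and can raise it to any larger value. The Test steps then follow a path in the branching program.

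**Lemma 11.** *Let $u=\langle0,X,Y\rangle$ be flat. Then $u\to^*v$ iff either $u\leadsto v$, or all of the following hold: $X$ is a certificate, $Y$ consists of bits, the store of $v$ is a certificate $x'$ with $X<x'$ and $Y\le x'$, and $\langle0,x',0\rangle\leadsto v$.*

*Proof.* In a derivation from $u$, every Move is preceded by a complete accepting path of the branching program. It therefore replaces a certificate by a larger one, and the first Move installs a value that is at least $Y$. This gives the stated conditions. Conversely, under these conditions we can count from $Y$ up to $x'$, run the test, and move. □

In particular, for a certificate $x$, the store never decreases in a derivation from $\langle0,x,0\rangle$, and

$$\langle0,x,0\rangle\to^*v\iff\text{the store of $v$ is a certificate $x'\ge x$ and }\langle0,x',0\rangle\leadsto v.\tag{1}$$

A certificate is *stored in* a term if it is the store of some block occurring in that term.

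**Lemma 12.** *$H_*$ is terminating. Given the public key, one can decide $s\to^*t$ in polynomial time, provided that no certificate with message $0$ is stored in $t$.*

*Proof.* Every step replaces a subterm with root $g$ by another such subterm. So a step inside a term does not change whether it is a block, and a step inside a cell never turns that cell into a bit.

Write a block as $s=s^\circ\theta$, where the flat block $s^\circ$ has distinct variables in place of the non-bit cells of $s$. The left sides of all rules are flat. Hence the root steps of a derivation from $s$ form a derivation from $s^\circ$, and the other steps act independently inside the non-bit cells. This gives the following description.

- If $s$ is not a block, then $s\to^*t$ iff they have the same root symbol and each argument of $s$ rewrites to the corresponding argument of $t$.
- If $s$ is a block, then $s\to^*t$ iff $t=v\theta'$ for a flat $v$ such that $s^\circ\to^*v$ and $z\theta\to^*z\theta'$ for every variable $z$ of $v$.

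Blocks are never copied, and a step creates no additional block. An infinite derivation would therefore rewrite one block infinitely often at its root, and give an infinite derivation of flat blocks. But Start can only be the first step of a flat derivation, only finitely many Count and Test steps can occur in a row, and every Move after the first increases the store. So $H_*$ terminates.

Next we decide $u\to^*v$ for flat blocks, where the store of $v$ is not a certificate with message $0$.

- If $u$ has control $0$, use Lemma 11.
- If $u=start$ and $v\ne u$, use (1) with $x=x_0$. The inequality $x'\ge x_0$ holds automatically, so we need not know $x_0$.
- For any other $u=\langle C,X,Y\rangle$, we have $u\to^*v$ iff either $u\leadsto v$, or $u\leadsto\langle acc,X,Y\rangle$ and $\langle0,Y,0\rangle\to^*v$.

Finally, for a block $s$ and a given $t$, there are at most two choices of $v$ in the description above. Its bits must be exactly the bit cells of $t$. Its variables either stand where they stood in $s^\circ$, or are the variables of the counter of $s^\circ$ shifted to the store. No other case arises, since a variable in the store prevents a second Move. Dynamic programming over pairs of subterms of $s$ and $t$ now decides $s\to^*t$. □

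### 5.3 The forger

Let $\mathcal A$ be a randomized algorithm that learns $TRS_{NI}$ with time bound $q$. Put $n_1=|start|$ and $\tau'=q(N'(\lambda),2n_1)+1$. For large $\lambda$ we have $\tau'<2^\lambda$.

The forger simulates $\mathcal A$ for at most $\tau'$ steps. It keeps a number $a$, initially $\tau'+1$. On each query, it first looks for a certificate with message below $a$ that is stored in a term of the query. If there is one, it outputs that message and signature. Otherwise it decreases $a$ by one, requests a signature on $a$, and extends it to a certificate $x^*$.

Only messages at least $a$ have ever been requested, so any output is a forgery. Also $a\ge1$ at all times. Hence, when no forgery is found, Lemma 12 applies to the equations in the query, and

$$x_0<x^*<x'\quad\text{for every certificate $x'$ stored in the query.}\tag{2}$$

The forger then answers as follows.

- **$RQ(s\Rightarrow t)$.** Answer "no" if the equation is not entailed, and "subsumed" if a public rule subsumes it. Otherwise list the terms $u$ obtained from $s$ by one public step, or by replacing one occurrence of $start$ with $\langle0,x^*,0\rangle$. Return as a hint a listed term with $u\ne t$ and $u\to^*t$. If there is none, answer "entailed".
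- **$EQ(H)$.** If $H$ has a rule $l\Rightarrow r$ with $|l|\le n_1$ that $H_*$ does not entail, return it. Otherwise return $start\Rightarrow\langle0,x^*,0\rangle$.

By Lemma 12, this takes polynomial time and needs no knowledge of $x_0$.

**Lemma 13.** *All these answers are legal for $H_*$.*

*Proof.* Consider $RQ(s\Rightarrow t)$. By (2), Start does not subsume the query. By (1) and (2), every listed term $u$ satisfies $s\to^+u$, so any returned hint is legal. We must show that a hint is found whenever one exists.

Let $s\to u_1\to^+t$. If the first step is public, then $u_1$ is a suitable listed term. Otherwise the step replaces an occurrence of $start$ by $\langle0,x_0,0\rangle$. Let $u$ be the listed term with $\langle0,x^*,0\rangle$ at that position instead. Steps outside this block do not depend on its contents, and can only move or erase it. If it is erased on the way from $u_1$ to $t$, then $u\to^*t$ as well. If not, it ends as a subterm $v$ of $t$ with $\langle0,x_0,0\rangle\to^*v$. By (1) and (2), also $\langle0,x^*,0\rangle\to^*v$, and again $u\to^*t$. Finally, $u\ne t$ because $x^*$ is not stored in $t$.

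Now consider $EQ(H)$. A returned rule of $H$ is clearly a counterexample. In the other case, $H_*$ entails $start\Rightarrow\langle0,x^*,0\rangle$ by (1). Suppose that $H$ entails it too. The derivation uses only rules with $|l|\le n_1$, all of which $H_*$ entails.

Let $l\Rightarrow r$ be the first rule used that changes the term. Then $l$ contains a redex of $H_*$ and matches a subterm of $start$. The only rule of $H_*$ that applies within $start$ is the ground rule Start. So $l=start$ and $\langle0,x_0,0\rangle\to^*r$. By (1) and (2), the store of $r$ is a certificate larger than $x^*$. The store cannot decrease afterwards, so $\langle0,x^*,0\rangle$ is never reached. This is a contradiction. □

**Theorem 3.** *If a randomized algorithm learns $TRS_{NI}$ in polynomial time from equivalence and request for hint queries, then the hypothesis of Lemma 3 holds. In particular, one-way functions do not exist.*

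*Proof.* Fix the keys and the coins of the signer. By Lemma 13, the forger acts as a legal teacher until it finds a forgery. Extend it to a legal teacher in any way after that point. Before a forgery, it never answers "yes" and all its counterexamples have size at most $2n_1$, so $\mathcal A$ makes fewer than $\tau'$ steps. Thus a forgery is found in every run in which $\mathcal A$ would succeed. This has probability at least $2/3$. □

## 6 Characterization of polynomial time learnability

We now combine the two uses of the learner.

**Theorem 4.** *$TRS_{NI}$ is exactly learnable in polynomial time from entailment equivalence and request for hint queries if and only if $\mathrm P=\mathrm{PSPACE}$.*

*Proof.* The "if" part is Theorem 1. Conversely, let $\mathcal A$ learn $TRS_{NI}$ in polynomial time. It also learns $SRS_{LP}$, so Section 4 applies. In the notation of Section 4.3, define

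$$f_\lambda(\mathbf j,T_0)=\begin{cases}T_1&\text{if $\mathbf j$ fits the planted table }T_1,\\ \bot&\text{otherwise.}\end{cases}$$

This function is computable in polynomial time. Since $B$ and $R$ are powers of two, a uniform input is a uniform bit string. By Theorem 3 and Lemma 3, a probabilistic polynomial time algorithm $Inv$ inverts $f_\lambda$ with probability at least $3/4$ for all large $\lambda$.

Let $\varphi(T)$ be the probability that $Inv(1^\lambda,T)$ returns a pair whose first component fits $T$. Every preimage of a table $T$ has this property. By Lemma 9(i), the value of $f_\lambda$ is $\bot$ with probability at most $1/4$. Therefore $\mathbb E\,\varphi(T_1)\ge1/2$, and Lemma 9(ii) gives

$$\mathbb E\,\varphi(T_0)\ge\frac1{4e}>\frac1{11}.$$

It follows that $\varphi(T)\ge1/22$ for at least a fraction $1/22$ of all tables.

By Lemma 8, we may use Lemma 1 with $\delta=1/22$. Given $(1^\lambda,T)$, build the circuit that takes the coins of $Inv$ as input and tests whether the returned sequence fits $T$. Run the deterministic algorithm of Lemma 1 on this circuit, and put $(1^\lambda,T)$ into $Q$ iff it finds an accepted input.

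Then $Q\in\mathrm P$. For large $\lambda$, it contains at least a fraction $1/22$ of the tables, and each of them has a fitting sequence. Lemma 10 gives $\mathrm{PSPACE}\subseteq\mathrm{BPP}^Q=\mathrm{BPP}$. By Lemma 1, $\mathrm{BPP}=\mathrm P$. □

## 7 Conclusion

For terminating systems that never enlarge a term, hints remove the length of derivations from the number of queries. They remove it from the running time exactly when $\mathrm P=\mathrm{PSPACE}$. Under any other outcome of that question, some further restriction, such as the bound on derivations in [5], is necessary.

The lower bounds use the restriction to non-increasing hypotheses only to keep negative counterexamples short. They also hold for arbitrary rewriting systems as hypotheses, provided that a learner gains no extra time when one of its own rules is returned as a counterexample. The two teachers then return a wrong rule of any size.

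Two questions remain open. Our forger uses erasing rules, so for string rewriting systems we obtain only the collapse in Theorem 2, and we do not know whether it can be strengthened to $\mathrm P=\mathrm{PSPACE}$. Also, Section 4 uses the determinism of the learner, and we do not know whether randomized learnability of $TRS_{NI}$ is equivalent to $\mathrm{BPP}=\mathrm{PSPACE}$.
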